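\documentclass[letterpaper,10pt]{IEEEtran}
\onecolumn
\usepackage{amsmath,amssymb,amsthm,cite}
\allowdisplaybreaks
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}
\newtheorem{problem}{Problem}
\DeclareMathOperator{\cost}{cost}
\DeclareMathOperator{\regret}{Regret}
\DeclareMathOperator{\gain}{Gain}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}
\newcommand{\Klqr}{K_{\mathrm{lqr}}}
\newcommand{\Kce}{K_{\mathrm{ce}}}
\newcommand{\nn}{\nonumber}

\title{An Approximate Separation Principle for Regret-Optimal and $\mathcal H_\infty$ Output-Feedback Control}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
We study linear-quadratic control of discrete-time, time-invariant plants with adversarial bounded-energy disturbances, under output feedback or full information and the usual Riccati assumptions. For Gaussian noise the optimal design separates: an estimator that knows nothing about the cost feeds the law that would be optimal if its estimates were exact. We show that worst-case control separates approximately, with a loss that depends on neither the order of the plant nor the horizon. We construct a nonlinear forecaster of the Kalman innovations that uses no plant data except the number $m$ of inputs and the number $q$ of measurements, and place it between the standard Kalman filter and the LQR law. For every plant with a single input or a single measurement, the closed loop has an energy gain at most $3$ times the $\mathcal H_\infty$ optimum and, simultaneously, a worst-case dynamic regret at most $9$ times that of the best linear controller. In general the factors are $O(\log 2d)$ and $O(\log^2 2d)$ with $d=\min\{m,q\}$, and no cost-independent estimator improves these orders. A variant, with factors $3.45$ and $12$ when $d=1$, almost surely follows the LQG law after a finite time if the disturbance is the nominal white Gaussian noise. Nonlinearity is necessary, since every linear forecaster loses a factor that is unbounded in the order of the plant. Our forecaster is not finite-dimensional: each step solves a convex program over sequences.
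\end{abstract}

\section{Introduction}
This paper asks whether estimation and control can be designed separately when the disturbances are adversarial. In LQG control they can. The Kalman filter is computed without reference to the cost, and the controller treats its estimates as if they were the truth. The same estimator therefore serves every cost and every choice of actuators. The resulting loop, however, can be arbitrarily fragile \cite{doyle}. Worst-case designs remove this fragility at the price of the separation. The estimator inside an $\mathcal H_\infty$ controller depends on the cost weights and on the attenuation level \cite{dgkf}, and the same holds for the estimates in the risk-sensitive certainty equivalence principle \cite{whittle}.

Sabag, Lale, Goel and Hassibi \cite{sabag} proposed to balance the stochastic and the adversarial viewpoints by minimizing the worst-case \emph{regret} against the clairvoyant controller. They reduced the full-information problem to a Nehari problem, proved that nonlinear policies offer no advantage, and found that the optimal controller is the LQR law plus a correction. In simulations its $\mathcal H_2$ and $\mathcal H_\infty$ costs were often both close to optimal. Regret-optimal design has since been developed for estimation, measurement feedback and preview (see, e.g., \cite{goel,goelmf,liu}). The correction in \cite{sabag} stands in for the unknown future of the disturbance, but it has to be synthesized again whenever the plant or the cost changes. This leads to our question:
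\begin{center}
\textit{Can one estimator serve every cost in the worst case?}
\end{center}

We show that it can, up to a factor that does not depend on the state dimension. The Kalman filter and the LQR Riccati equation are left as they are. LQG control implicitly forecasts all future innovations to be zero, and we replace only this forecast. For plants with one input or one measurement, a fixed nonlinear forecaster brings the loop within a factor $3$ of the optimal $\mathcal H_\infty$ norm and within a factor $9$ of the optimal regret of linear controllers. For multivariable plants we determine the order of the loss, which is logarithmic (in norm) in the smaller of the numbers of inputs and measurements. At slightly larger constants the forecaster can also be made to fall silent under nominal noise. One controller then has the optimal LQG average cost together with near-optimal $\mathcal H_\infty$ norm and regret.

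Several lines of work are related. Certainty-equivalent control with given predictions is analyzed in \cite{yu}, whereas here the predictions must be produced from the past. Online control algorithms \cite{foster,simchowitz} compete with the best linear policy in hindsight, but they use the cost while learning and have additive terms that depend on the horizon and the plant. The Kalman filter has a constant $\mathcal H_\infty$ bound when it estimates the measured signal itself \cite{hassibi}; Theorem \ref{th:lower} shows that LQG control has no such guarantee relative to the $\mathcal H_\infty$ optimum. Closest in aim are omnipredictors \cite{gopalan} and U-calibration \cite{kleinberg}, which serve many loss functions with one forecast of a bounded outcome, up to an additive error. An energy gain permits no additive error, and our proof uses different tools.

The main tool is an operator-level result: a single causal extrapolation of a scalar signal turns \emph{every} time-invariant non-causal filter into a causal map with at most twice its gain. Its proof draws on several known ideas. The scalar potential is Burkholder's function for Doob's inequality \cite{burkholder}, used pathwise in the spirit of \cite{acciaio,frs}. The forecasts come from a one-step extension in the spirit of Parrott \cite{parrott}, and the result can be viewed as an online relative of Bourgain's lifting of operators from Hilbert space into $L^1/H^1$ \cite{bourgain}. Logarithmic growth in the dimension is known for the matrix Carleson embedding theorem \cite{nptv}, which suggested the multivariable bound. None of these theorems is needed in the proof.

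Section \ref{sec:setting} formulates the problem and Section \ref{sec:main} states the results. The forecaster is constructed in Section \ref{sec:forecaster}, the proofs are in Section \ref{sec:proof}, and Section \ref{sec:conclusion} concludes. Two technical lemmas are proved in the appendices.

\section{The Setting and Problem Formulation}\label{sec:setting}
\subsection{Notation}
The symbol $\|\cdot\|$ denotes the Euclidean norm of a vector, the $\ell_2$ norm of a sequence, or the operator norm, and $\|\cdot\|_F$ is the Frobenius norm. Signals are real, start at $t=0$, and are extended by zero to $t<0$. We write $\xi_{<t}$ for $\xi$ with its samples at times $s\ge t$ set to zero, and $\xi(\omega)=\sum_t\xi_te^{-it\omega}$. An integral without limits stands for $\frac1{2\pi}\int_0^{2\pi}d\omega$.

A \emph{filter} is an operator $(\Phi\xi)_t=\sum_{k\in\mathbb Z}\Phi_k\xi_{t+k}$ with real, absolutely summable matrix coefficients. Its frequency response is $\Phi(\omega)=\sum_k\Phi_ke^{ik\omega}$, and $\|\Phi\|=\max_\omega\|\Phi(\omega)\|$. Its strictly causal part $\{\Phi\}_+$ consists of the coefficients with $k<0$. The filter is strictly causal if $\{\Phi\}_+=\Phi$ and anticausal if $\{\Phi\}_+=0$.

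\subsection{The state-space setting}\label{subsec:ss}
The plant is
\begin{align}\label{eq:plant}
x_{t+1}=Ax_t+B_uu_t+B_ww_t,\qquad y_t=Cx_t+Dw_t,\qquad x_0=0,
\end{align}
with $x_t\in\mathbb R^n$, $u_t\in\mathbb R^m$, $w_t\in\mathbb R^p$ and $y_t\in\mathbb R^q$. A policy $K$ chooses $u_t$ as a function of $y_{<t}$ (\emph{output feedback}) or of $w_{<t}$ (\emph{full information}, where we put $q=p$). For $Q,R\succ0$, let $z_t=(Q^{1/2}x_t,R^{1/2}u_t)$ and $\cost(K;w)=\|z\|^2$. Let $\cost_0(w)$ be the clairvoyant cost, that is, the minimum of $\|z\|^2$ over all control sequences. The two worst-case criteria are
\begin{align}
\regret(K)=\sup_{0\ne w\in\ell_2}\frac{\cost(K;w)-\cost_0(w)}{\|w\|^2},\qquad
\gain(K)=\sup_{0\ne w\in\ell_2}\frac{\sqrt{\cost(K;w)}}{\|w\|}.
\end{align}
Let $\mathcal K$ be the set of finite-dimensional, linear time-invariant, strictly causal stabilizing controllers. Stabilizing means internally stabilizing under output feedback, and that $w\mapsto z$ is stable under full information. Define
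\begin{align}
\regret^\star=\inf_{K\in\mathcal K}\regret(K),\qquad \gamma^\star=\inf_{K\in\mathcal K}\gain(K).
\end{align}
Thus $\gamma^\star$ is the optimal $\mathcal H_\infty$ norm. In general the two infima require different controllers.

We assume that $(A,B_u)$ is stabilizable, so that the LQR Riccati equation
\begin{align}\label{eq:riccati}
P=Q+A^*PA-\Klqr^*R_u\Klqr,\qquad R_u=R+B_u^*PB_u,\qquad \Klqr=R_u^{-1}B_u^*PA
\end{align}
has a solution $P\succ0$ for which $A_K=A-B_u\Klqr$ is stable. Under output feedback we also assume that
\begin{align}\label{eq:filter_riccati}
Y=AYA^*+B_wB_w^*-K_pR_yK_p^*,\qquad R_y=CYC^*+DD^*,\qquad K_p=(AYC^*+B_wD^*)R_y^{-1}
\end{align}
has a solution $Y\succeq0$ for which $R_y\succ0$ and $A_p=A-K_pC$ is stable. The Kalman filter and its normalized innovations are
\begin{align}\label{eq:kalman}
\hat x_{t+1}=A\hat x_t+B_uu_t+K_p(y_t-C\hat x_t),\qquad \xi_t=R_y^{-1/2}(y_t-C\hat x_t),\qquad \hat x_0=0.
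\end{align}
The error $\tilde x=x-\hat x$ obeys $\tilde x_{t+1}=A_p\tilde x_t+(B_w-K_pD)w_t$. Hence $\tilde x$ and $\xi$ do not depend on the policy, and $\xi=Vw$ for a filter $V$ with $V_k=0$ for $k>0$. Under full information we put $\hat x=x$, $\xi=w$ and $V=I$, and omit all terms that contain $Y$.

\subsection{Certainty-equivalent control}
The clairvoyant controller is (see Appendix \ref{app:operator})
\begin{align}\label{eq:clairvoyant}
u_t=-\Klqr x_t-R_u^{-1/2}\sum_{k\ge0}U_kw_{t+k},\qquad U_k=R_u^{-1/2}B_u^*(A_K^*)^kPB_w .
\end{align}
A \emph{forecaster} assigns to each finite past $(\xi_0,\dots,\xi_{t-1})$ a bounded sequence $(\hat\xi_{s|t})_{s\ge t}$. We put $\hat\xi_{s|t}=\xi_s$ for $s<t$. If the forecasts are treated as data, the Kalman smoother gives the estimates
\begin{align}\label{eq:estimates}
\bar x_t=\hat x_t+\sum_{k\ge0}Y(A_p^*)^kC^*R_y^{-1/2}\hat\xi_{t+k|t},\qquad
\hat w_{s|t}=\sum_{j\ge0}V_{-j}^*\hat\xi_{s+j|t}\quad(s\ge t).
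\end{align}
The \emph{certainty-equivalent controller} $\Kce$ substitutes them in \eqref{eq:clairvoyant}:
\begin{align}\label{eq:ce}
u_t=-\Klqr\bar x_t-R_u^{-1/2}\sum_{k\ge0}U_k\hat w_{t+k|t}.
\end{align}
The estimates \eqref{eq:estimates} do not involve $Q$ or $R$, and the law \eqref{eq:ce} does not involve $C$ or $D$. The zero forecaster gives the LQG law $u_t=-\Klqr\hat x_t$.

\begin{problem}[Worst-Case Separation]\label{prob:separation}
Find a forecaster, independent of the plant matrices and of the cost, for which $\regret(\Kce)/\regret^\star$ and $\gain(\Kce)/\gamma^\star$ are bounded uniformly over all plants and costs with given $m$ and $q$.
\end{problem}

\subsection{The operator form and the Nehari problem}
Given a forecaster, every filter $\Phi$ has the strictly causal version
\begin{align}\label{eq:causal_version}
\Phi[\xi]_t=\sum_{k\in\mathbb Z}\Phi_k\hat\xi_{t+k|t},\qquad t\ge0.
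\end{align}
This expression is linear in $\Phi$ but need not be linear in $\xi$. If $L$ is strictly causal then $L[\xi]=L\xi$.

Let $U$ be the anticausal filter with the coefficients in \eqref{eq:clairvoyant}. Define the filters $\tilde U$ and $\Psi$ and the transformed control $v$ by
\begin{align}
\tilde Uw=Uw+R_u^{1/2}\Klqr\tilde x,\qquad \Psi=\tilde UV^*,\qquad v_t=-R_u^{1/2}(u_t+\Klqr\hat x_t).
\end{align}
The next lemma collects standard facts (compare \cite{sabag,foster}). It is proved in Appendix \ref{app:operator}.

\begin{lemma}[Operator form]\label{lemma:operator}
Under the assumptions of Section \ref{subsec:ss}, the following hold.
\begin{enumerate}
\item[(a)] For $w\in\ell_2$ and any policy, $\cost(K;w)-\cost_0(w)=\sum_{t\ge0}\|v_t-(\tilde Uw)_t\|^2$. Any two control sequences applied under the same disturbance satisfy $\|z-z'\|=\|v-v'\|$.
\item[(b)] $VV^*=I$, the filter $\Psi$ is anticausal, and $\Kce$ is given by $v=\Psi[\xi]$.
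\item[(c)] Every $K\in\mathcal K$ is given by $v=L\xi$ for a strictly causal filter $L$, and $\regret(K)=\|\tilde U-LV\|^2$.
\end{enumerate}
\end{lemma}

For a rational anticausal filter $M$, let $\Gamma_M=[M_{j+k}]_{j,k\ge0}$ be its Hankel matrix. Nehari's theorem \cite{nehari}, \cite[Th.~5]{sabag} states that
\begin{align}\label{eq:nehari}
\inf\{\|M-L\|:\ L\text{ a rational strictly causal filter}\}=\|\Gamma_M\|.
\end{align}
Under full information this gives the formula $\regret^\star=\|\Gamma_U\|^2=\lambda_{\max}(Z\Pi)$ of \cite[Th.~4]{sabag}, where $Z=A_KZA_K^*+B_uR_u^{-1}B_u^*$ and $\Pi=A_K^*\Pi A_K+PB_wB_w^*P$.

\section{Main results}\label{sec:main}
We first state the operator-level theorem, then its consequences for the state-space setting, and finally the lower bounds. Throughout,
\begin{align}\label{eq:cd}
c_d=\min_{0<\alpha\le1/2}\frac{d^\alpha}{\alpha}=
\begin{cases}2\sqrt d,&1\le d\le7,\\ e\ln d,&d\ge8.\end{cases}
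\end{align}

\subsection{A universal forecaster}
\begin{theorem}[Universal forecaster]\label{th:universal}
For all integers $q,d\ge1$ there is a forecaster of $\mathbb R^q$-valued signals such that
\begin{align}\label{eq:universal}
\|\Phi[\xi]\|\le c_d\,\|\Phi\|\,\|\xi\|
\end{align}
for every $\xi\in\ell_2$ and every filter $\Phi$ with $q$ columns that satisfies $\rank\Phi(\omega)\le d$ for all $\omega$.
\end{theorem}
For filters with one row or one column the constant is $c_1=2$. The forecaster is deterministic, and it is given no horizon and no bound on the signal.

To see the link with the Nehari problem, apply \eqref{eq:universal} to $\Phi=M-L$, where $M$ is scalar, rational and anticausal and $L$ is strictly causal. At times $t\ge0$ we have $M\xi-M[\xi]=\Phi\xi-\Phi[\xi]$, and so \eqref{eq:nehari} gives
\begin{align}
\sum_{t\ge0}\big|(M\xi)_t-M[\xi]_t\big|^2\le9\,\|\Gamma_M\|^2\|\xi\|^2 .
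\end{align}
The Nehari solution $L$ appears only in the analysis. One stream of forecasts solves all these Nehari problems within a factor $3$, and the solution is linear in $M$.

\subsection{The state-space setting}
The following solution of Problem \ref{prob:separation} is our main result.
\begin{theorem}[Approximate separation]\label{th:separation}
Consider any plant and cost as in Section \ref{subsec:ss}, under output feedback or full information. Let $\Kce$ use the forecaster of Theorem \ref{th:universal} with $d=\min\{m,q\}$. Then, for every $K\in\mathcal K$ and $w\in\ell_2$, the trajectories under $\Kce$ and $K$ satisfy
\begin{align}\label{eq:shadow}
\|z^{\mathrm{ce}}-z^K\|\le c_d\sqrt{\regret(K)}\,\|w\|.
\end{align}
Moreover,
\begin{align}\label{eq:main}
\regret(\Kce)\le(1+c_d)^2\regret^\star,\qquad \gain(\Kce)\le(1+c_d)\,\gamma^\star .
\end{align}
In particular, if $m=1$ or $q=1$, then $\regret(\Kce)\le9\regret^\star$ and $\gain(\Kce)\le3\gamma^\star$.
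\end{theorem}
For a single-input plant under full information, the regret is thus at most $9\lambda_{\max}(Z\Pi)$, whatever the dimensions of the state and of the disturbance. The only equations solved for the plant are the two Riccati equations of LQG control. There is no attenuation level to search for and no coupling condition.

\begin{remark}[Robustness margin]
Let $w=w^0+\Delta(z)$, where $w^0\in\ell_2$ and $\Delta$ is causal, possibly nonlinear, with $\|\Delta(z)_{<t}\|\le\delta\|z_{<t}\|$ for all $t$. The loop is well posed because $z_t$ depends only on $w_{<t}$. Put $\gamma=(1+c_d)\gamma^\star$. Causality and \eqref{eq:main} give $\|z_{<t}\|\le\gamma(\|w^0\|+\delta\|z_{<t}\|)$, so $\|z\|\le\gamma\|w^0\|/(1-\gamma\delta)$ whenever $\gamma\delta<1$. For $d=1$ the separated design therefore has at least one third of the optimal small-gain margin $1/\gamma^\star$ for this uncertainty channel.
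\end{remark}

These guarantees need not cost anything on average under nominal noise. We run the forecaster of Theorem \ref{th:universal} in the background, and replace its forecasts by zero at every time $t$ at which
\begin{align}\label{eq:test}
\int\|\xi_{<t}(\omega)\|^4\le4\,\|\xi_{<t}\|^4 .
\end{align}
We call this the \emph{gated} forecaster. The left side of \eqref{eq:test} is the sum over all lags of the squared (unnormalized) sample autocorrelations, so the gate is a whiteness test of Box--Pierce type \cite{box}.

\begin{theorem}[Compatibility with LQG control]\label{th:gated}
The gated forecaster satisfies \eqref{eq:universal}, \eqref{eq:shadow} and \eqref{eq:main} with $c_d$ replaced by a constant $c_d'$, where $c_1'=\sqrt6$ and $c_d'=O(\log 2d)$. If the $w_t$ are i.i.d.\ $\mathcal N(0,I)$, then almost surely $u_t=-\Klqr\hat x_t$ for all but finitely many $t$, and the long-run average cost equals that of the LQG controller.
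\end{theorem}
For $d=1$ the two factors are $1+\sqrt6<3.45$ and $(1+\sqrt6)^2<12$.

\subsection{The limits of separation}
For integers $d,\ell\ge1$, let $\mathcal P_{d,\ell}$ be the plant with $m=p=q=d$ and
\begin{align}\label{eq:delay}
x_t=(u_{t-1},\dots,u_{t-\ell},w_{t-1},\dots,w_{t-\ell}),\qquad y_t=w_t .
\end{align}
It is stable, has order $2d\ell$, and satisfies our assumptions with $Y=0$ and $\xi=w$. Output feedback and full information coincide for this plant.

\begin{theorem}[Lower bounds]\label{th:lower}
In each of the following cases there are $Q,R\succ0$ for which both $\sqrt{\regret(\Kce)/\regret^\star}$ and $\gain(\Kce)/\gamma^\star$ exceed $b$.
\begin{enumerate}
\item[(i)] The plant is $\mathcal P_{d,d}$, the forecaster is arbitrary, and $b=(\ln d-1)/\pi$.
\item[(ii)] The plant is $\mathcal P_{1,\ell}$, the forecaster is linear (possibly time-varying), and $b=(\ln\ell)/(2\pi)$.
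\end{enumerate}
\end{theorem}
The dynamics are fixed before the forecaster is chosen, and $\Klqr=0$ for the costs used in the proof. Part (i) therefore applies to \emph{any} cost-independent estimator of the state and the future disturbances that is substituted in \eqref{eq:clairvoyant}, even one that knows the dynamics. With Theorem \ref{th:separation}, it shows that the price of separation is $\Theta(\log d)$ for the $\mathcal H_\infty$ norm and $\Theta(\log^2d)$ for the regret as $d\to\infty$.

Part (ii) covers LQG control as a special case. It should be compared with \cite[Th.~3]{sabag}, by which nonlinear policies do not reduce the full-information regret for a given cost. When one forecaster must serve all costs, nonlinearity helps by an unbounded factor.

\section{The Forecaster}\label{sec:forecaster}
The forecaster has two steps. The first maintains an increasing spectral density that dominates some continuation of the observed signal. The second produces forecasts whose cumulative energy, through every filter, is paid for by this density. Both steps are shown to be well defined in Section \ref{sec:proof}.

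Fix the minimizer $\alpha$ in \eqref{eq:cd}. For $a\in\mathbb C^q$ and a Hermitian $q\times q$ matrix $\nu\succeq0$, define
\begin{align}
g(a,\nu)&=(\tr\nu)^{1-\alpha}\,a^*\nu^\alpha a,&
G(a,\nu)&=2\sqrt{g(a,\nu)}-\tr\nu,\nn\\
h(a,\nu)&=\max_{\nu'\succeq\nu}G(a,\nu'),&
\mu(\nu)&=\frac{1}{4\alpha^2}(\tr\nu)^{2\alpha}\nu^{1-2\alpha},\label{eq:potential}
\end{align}
with the convention $\nu^0=I$.

\subsection{Step 1: the spectral density}
Let $\mathcal A_t$ be the set of real sequences $\zeta\in\ell_2$ with $\zeta_s=\xi_s$ for all $s<t$. Start from $\nu_0=0$ and $\zeta^0=0$. For $t\ge1$, choose
\begin{align}\label{eq:step1}
\zeta^t\in\arg\min_{\zeta\in\mathcal A_t}\int h\big(\zeta(\omega),\nu_{t-1}(\omega)\big),\qquad
\nu_t(\omega)\in\arg\max_{\nu\succeq\nu_{t-1}(\omega)}G\big(\zeta^t(\omega),\nu\big).
\end{align}
Ties are resolved by least norm for $\zeta^t$ and by a fixed Borel selection for $\nu_t$. Put $\mu_t(\omega)=\mu(\nu_t(\omega))$.

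For a scalar signal and $d=1$, we have $h(a,\nu)=2|a|\sqrt\nu-\nu$ if $|a|^2\le\nu$, and $h(a,\nu)=|a|^2$ otherwise. The update is then $\mu_t=\max\{\mu_{t-1},|\zeta^t|^2\}$, the running maximum of the periodograms of the chosen continuations.

\subsection{Step 2: the forecasts}
Let $\mathcal F$ be the real vector space of $1\times q$ filters with finitely many nonzero coefficients, and let $\mathcal F_+$ be the subspace of strictly causal ones. Choosing the forecasts at time $t$ amounts to choosing the linear functional
\begin{align}\label{eq:functional}
r_t(\phi)=\sum_k\phi_k\hat\xi_{t+k|t},\qquad \phi\in\mathcal F .
\end{align}
Its values on $\mathcal F_+$ are prescribed by the observations: $r_t(\phi)=(\phi\xi)_t$. Define the quadratic form
\begin{align}\label{eq:slack}
\sigma_t(\phi)=\int\phi\mu_t\phi^*-\sum_{s=0}^{t-1}r_s(\phi)^2 .
\end{align}
We take $r_t$ to be the extension from $\mathcal F_+$ to $\mathcal F$ of least norm with respect to the seminorm $\sqrt{\sigma_t}$. This is least-squares prediction of the future from the past, with $\sigma_t$ in the role of the covariance.

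\section{Proofs}\label{sec:proof}
We analyze the two steps of the forecaster in Sections \ref{subsec:majorant} and \ref{subsec:extension}. Theorems \ref{th:separation}--\ref{th:lower} are then proved in order.

\subsection{The spectral density}\label{subsec:majorant}
The properties of \eqref{eq:potential} that we need are finite-dimensional. They are proved in Appendix \ref{app:pointwise}.
\begin{lemma}[The potential]\label{lemma:pointwise}
Let $a\in\mathbb C^q$ and $\nu\succeq0$. The maximum that defines $h(a,\nu)$ is attained, $h$ is continuous and is convex in $a$, and a maximizer can be selected as a Borel function of $(a,\nu)$. Every maximizer $\nu^+$ satisfies the following.
\begin{enumerate}
\item[(a)] $\|a\|^2-\tr\nu\le h(a,\nu)\le\|a\|^2$ and $\sqrt{\tr\nu^+}\le\|a\|+\sqrt{\tr\nu}$.
\item[(b)] The convex functions $h(\cdot,\nu)$ and $G(\cdot,\nu^+)$ have the same one-sided directional derivatives at $a$.
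\item[(c)] $aa^*\preceq\mu(\nu^+)$.
\end{enumerate}
\end{lemma}
We also use the following bounds, which hold because $\nu^\alpha\preceq(\tr\nu)^\alpha I$:
\begin{align}\label{eq:Gbound}
-\tr\nu\le G(a,\nu)\le2\|a\|\sqrt{\tr\nu}-\tr\nu .
\end{align}

\begin{lemma}[An online maximal inequality]\label{lemma:majorant}
The recursion \eqref{eq:step1} is well defined, and $\mu_t$ is integrable and depends only on $\xi_{<t}$. For $t\ge1$, we have $\mu_{t-1}\preceq\mu_t$ and $\zeta^t(\omega)\zeta^t(\omega)^*\preceq\mu_t(\omega)$ almost everywhere. For every filter $\Phi$ as in Theorem \ref{th:universal},
\begin{align}\label{eq:budget}
\int\tr(\Phi\mu_t\Phi^*)\le c_d^2\,\|\Phi\|^2\|\xi_{<t}\|^2 .
\end{align}
\end{lemma}
For a scalar random signal one could take $\zeta^t=\mathbb E[\xi\mid\xi_{<t}]$. This is a martingale at each frequency, and Doob's inequality bounds the expected running maximum with the constant $4$. The recursion attains the same constant on every individual signal.

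\begin{proof}
Suppose that $\nu_{t-1}$ is integrable. By Lemma \ref{lemma:pointwise}(a), the objective in \eqref{eq:step1} is a convex function on $\ell_2$ that lies between $\|\zeta\|^2-\int\tr\nu_{t-1}$ and $\|\zeta\|^2$. It is therefore continuous and coercive, and it attains its minimum on the closed affine set $\mathcal A_t$. The same lemma shows that $\nu_t$ is integrable.

We claim that $\zeta^t$ remains optimal when the updated density is held fixed:
\begin{align}\label{eq:saddle}
J_t\triangleq\int G(\zeta^t,\nu_t)=\min_{\zeta\in\mathcal A_t}\int G(\zeta,\nu_t).
\end{align}
Let $\zeta\in\mathcal A_t$, and let a prime denote the one-sided derivative in the first argument in the direction $\zeta(\omega)-\zeta^t(\omega)$. Then
\begin{align*}
0\stackrel{(a)}\le\int h'(\zeta^t,\nu_{t-1})\stackrel{(b)}=\int G'(\zeta^t,\nu_t)\stackrel{(c)}\le\int\big(G(\zeta,\nu_t)-G(\zeta^t,\nu_t)\big).
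\end{align*}
Here $(a)$ uses the optimality of $\zeta^t$ and the monotone convergence of the difference quotients of a convex function, $(b)$ is Lemma \ref{lemma:pointwise}(b), and $(c)$ is convexity. This proves \eqref{eq:saddle}. It also holds for $t=0$, with $J_0=0$, because $G(\cdot,0)=0$.

The choice of $\nu_t$, the inclusion $\mathcal A_t\subset\mathcal A_{t-1}$, and \eqref{eq:saddle} at time $t-1$ give
\begin{align*}
J_t\ge\int G(\zeta^t,\nu_{t-1})\ge J_{t-1}.
\end{align*}
Hence $J_t\ge0$. Now take $\zeta=\xi_{<t}$ in \eqref{eq:saddle}. By \eqref{eq:Gbound} and the Cauchy--Schwarz inequality,
\begin{align}\label{eq:doob}
0\le2\|\xi_{<t}\|\Big(\int\tr\nu_t\Big)^{1/2}-\int\tr\nu_t,
\qquad\text{so that}\qquad \int\tr\nu_t\le4\|\xi_{<t}\|^2 .
\end{align}

The map $\nu\mapsto\nu^{1-2\alpha}$ is operator monotone, so $\mu_{t-1}\preceq\mu_t$. The domination of $\zeta^t$ is Lemma \ref{lemma:pointwise}(c), and $\mu_t\preceq(\tr\nu_t)I/(4\alpha^2)$ is integrable. Finally, by H\"older's inequality, the $d$ largest eigenvalues of $\nu^{1-2\alpha}$ sum to at most $d^{2\alpha}(\tr\nu)^{1-2\alpha}$. The matrix $\Phi(\omega)^*\Phi(\omega)$ is at most $\|\Phi\|^2$ times a projection of rank at most $d$. Therefore
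\begin{align*}
\tr(\Phi\mu_t\Phi^*)\le\frac{d^{2\alpha}}{4\alpha^2}\|\Phi\|^2\tr\nu_t ,
\end{align*}
and \eqref{eq:budget} follows from \eqref{eq:doob}.
\end{proof}

\subsection{The forecasts (Proof of Theorem \ref{th:universal})}\label{subsec:extension}
We prove by induction that Step 2 is well defined and that
\begin{align}\label{eq:invariant}
\sum_{s=0}^tr_s(\phi)^2\le\int\phi\mu_t\phi^*\qquad\text{for all }\phi\in\mathcal F .
\end{align}
For $t=0$ the past is zero and $r_0=0$. Let $t\ge1$. By the induction hypothesis and $\mu_{t-1}\preceq\mu_t$, the form $\sigma_t$ in \eqref{eq:slack} is positive semidefinite.

Take $\phi\in\mathcal F_+$. For $s\le t$ the value $(\phi\xi)_s$ depends only on $\xi_{<t}$, so it equals $(\phi\zeta^t)_s$. Parseval's identity and Lemma \ref{lemma:majorant} give
\begin{align*}
\sum_{s=0}^t(\phi\xi)_s^2\le\int|\phi(\omega)\zeta^t(\omega)|^2\le\int\phi\mu_t\phi^* .
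\end{align*}
Since $r_s(\phi)=(\phi\xi)_s$ for $s<t$, this says that $(\phi\xi)_t^2\le\sigma_t(\phi)$ on $\mathcal F_+$.

Complete $\mathcal F/\ker\sigma_t$ to a Hilbert space. We have just shown that $\phi\mapsto(\phi\xi)_t$ is a well-defined functional of norm at most one on the image of $\mathcal F_+$. Extend it by continuity to the closure of this image, and by zero on the orthogonal complement. This is the least-norm extension $r_t$. It satisfies $r_t(\phi)^2\le\sigma_t(\phi)$ on all of $\mathcal F$, which is \eqref{eq:invariant}.

The functional $r_t$ depends only on $\xi_{<t}$. Filters with a single nonzero coefficient in \eqref{eq:invariant} show that $\|\hat\xi_{s|t}\|^2\le\int\tr\mu_t$ for all $s$. Thus the forecasts are bounded, and \eqref{eq:invariant} extends by continuity to absolutely summable $\phi$. Summing over the rows of $\Phi$ and using \eqref{eq:budget}, we obtain
\begin{align*}
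\sum_{s=0}^t\|\Phi[\xi]_s\|^2\le\int\tr(\Phi\mu_t\Phi^*)\le c_d^2\|\Phi\|^2\|\xi_{<t}\|^2 .
\end{align*}
Letting $t\to\infty$ proves the theorem.\qed

\subsection{Approximate separation (Proof of Theorem \ref{th:separation})}\label{subsec:separation}
Fix $K\in\mathcal K$, and let $L$ be its filter from Lemma \ref{lemma:operator}(c). Since $VV^*=I$, the $m\times q$ filter
\begin{align*}
\Phi=\Psi-L=(\tilde U-LV)V^*
\end{align*}
satisfies $\|\Phi\|\le\sqrt{\regret(K)}$. Its rank is at most $d$ at every frequency. Both controllers see the same innovations $\xi=Vw$, and $\|\xi\|\le\|w\|$. As $L$ is strictly causal,
\begin{align*}
v^{\mathrm{ce}}-v^K=\Psi[\xi]-L\xi=\Phi[\xi].
\end{align*}
Theorem \ref{th:universal} gives $\|v^{\mathrm{ce}}-v^K\|\le c_d\sqrt{\regret(K)}\,\|w\|$, which is \eqref{eq:shadow} by Lemma \ref{lemma:operator}(a). With norms taken over $t\ge0$, the triangle inequality now yields
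\begin{align*}
\|v^{\mathrm{ce}}-\tilde Uw\|&\le\|v^K-\tilde Uw\|+\|v^{\mathrm{ce}}-v^K\|\le(1+c_d)\sqrt{\regret(K)}\,\|w\|,\\
\|z^{\mathrm{ce}}\|&\le\|z^K\|+\|z^{\mathrm{ce}}-z^K\|\le(1+c_d)\gain(K)\,\|w\|.
\end{align*}
The last step uses $\regret(K)\le\gain(K)^2$, which holds because $\cost_0\ge0$. The controller $\Kce$ does not depend on $K$, so we may take the infimum over $K$ in each line separately. This proves \eqref{eq:main}.\qed

\subsection{The gated forecaster (Proof of Theorem \ref{th:gated})}
\begin{lemma}[Causal part in $L^4$]\label{lemma:riesz}
There is an absolute constant $C_0$ such that every filter with $\rank\Phi(\omega)\le d$ for all $\omega$ satisfies
\begin{align*}
\Big(\int\|\{\Phi\}_+(\omega)\|^4\Big)^{1/4}\le b_d\|\Phi\|,\qquad b_d=\min\{\sqrt d,\ C_0\ln 2d\}.
\end{align*}
\end{lemma}
\begin{proof}
For the first bound we use the argument of Marzo and Seip \cite[Th.~1]{marzo} with tensor products. Regard $f=\{\Phi\}_+$ and $f'=\Phi-f$ as vector-valued functions, with the Frobenius norm. The functions $f\otimes f$ and $f'\otimes f'$ have disjoint Fourier supports, and their difference is the symmetric part of $\Phi\otimes(f-f')$. Since $\int\|f-f'\|_F^2=\int\|\Phi\|_F^2$ and $\|\Phi(\omega)\|_F^2\le d\|\Phi\|^2$,
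\begin{align*}
\int\|f\|_F^4\le\int\|f\otimes f-f'\otimes f'\|_F^2\le\int\|\Phi\|_F^2\|f-f'\|_F^2\le d^2\|\Phi\|^4 .
\end{align*}
For the second bound we use the noncommutative M.~Riesz theorem \cite{randri}. It gives, for $r\ge2$ and the Schatten norm $\|\cdot\|_r$, the inequality $(\int\|\{\Phi\}_+\|_r^r)^{1/r}\le C_1r(\int\|\Phi\|_r^r)^{1/r}$, with $C_1$ independent of $r$ and of the matrix size. The right side is at most $C_1rd^{1/r}\|\Phi\|$, and we take $r=\max\{4,\ln d\}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:gated}]
At a time $s$ at which \eqref{eq:test} holds, the gated output is $(\{\Phi\}_+\xi)_s$. For any such time $t$, the Cauchy--Schwarz inequality and Lemma \ref{lemma:riesz} give
\begin{align*}
\sum_{s=0}^t\|(\{\Phi\}_+\xi)_s\|^2\le\int\|\{\Phi\}_+(\omega)\|^2\|\xi_{<t}(\omega)\|^2\le2b_d^2\|\Phi\|^2\|\xi\|^2 .
\end{align*}
This bounds the total contribution of all times at which \eqref{eq:test} holds. The other times contribute at most $c_d^2\|\Phi\|^2\|\xi\|^2$ by Theorem \ref{th:universal}. Hence \eqref{eq:universal} holds with $c_d'=(c_d^2+2b_d^2)^{1/2}=O(\log 2d)$, and we may take $c_1'=\sqrt6$. Section \ref{subsec:separation} uses no other property of the forecaster, so \eqref{eq:shadow} and \eqref{eq:main} follow.

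Now let $w$ be standard white Gaussian noise. Then $\xi_{<t}$ is a linear contraction of $w_{<t}$, so its covariance is at most $I$. Also $\mathbb E\|\xi_t\|^2\to q$, because $VV^*=I$. Put
\begin{align*}
X_t=\Big(\int\|\xi_{<t}(\omega)\|^4\Big)^{1/4},\qquad N_t=\|\xi_{<t}\|.
\end{align*}
The centered Gaussian vector $\xi_{<t}(\omega)$ has second moment at most $qt$, and therefore fourth moment at most $3q^2t^2$. Thus $\mathbb EX_t\le3^{1/4}\sqrt{qt}$. The bound $\|\xi_{<t}(\omega)\|^2\le tN_t^2$ gives $X_t\le t^{1/4}N_t$, so the seminorm $X_t$ is a $t^{1/4}$-Lipschitz function of $w_{<t}$. The function $N_t$ is $1$-Lipschitz, so it has variance at most one and $\mathbb EN_t=(1+o(1))\sqrt{qt}$.

The test fails when $X_t>4^{1/4}N_t$. For large $t$ this requires $X_t$ or $N_t$ to deviate from its mean by a fixed positive multiple of $\sqrt t$. By Gaussian concentration, the probability of this event is at most $4e^{-c\sqrt t}$ for some $c>0$. By the Borel--Cantelli lemma, the test almost surely fails only finitely often.

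Since $\Psi$ is anticausal, $v_t=0$ whenever the test holds, which means $u_t=-\Klqr\hat x_t$. The LQG controller has $v=0$. By Lemma \ref{lemma:operator}(a), the two trajectories almost surely differ by an $\ell_2$ sequence, so their long-run average costs agree.
\end{proof}

\subsection{Lower bounds (Proof of Theorem \ref{th:lower})}
\emph{Choice of the cost.} Let $M\ne0$ be an anticausal filter with $d\times d$ coefficients $M_0,\dots,M_{\ell-1}$. For $\delta>0$, give the plant \eqref{eq:delay} the stage cost
\begin{align*}
x_t^*Qx_t+u_t^*Ru_t=\Big\|u_{t-\ell}+\sum_{k=0}^{\ell-1}M_kw_{t-\ell+k}\Big\|^2+\delta\big(\|x_t\|^2+\|u_t\|^2\big),
\end{align*}
so that $Q,R\succ0$. The total cost is
\begin{align}\label{eq:delay_cost}
\sum_{t\in\mathbb Z}\|u_t+(Mw)_t\|^2+\delta(\ell+1)\|u\|^2+\delta\ell\|w\|^2 .
\end{align}
Put $\kappa=1+\delta(\ell+1)$. With $w=0$ and an arbitrary initial state, the cost is a constant plus $\kappa\|u\|^2$. Hence $\Klqr=0$ and $R_u=\kappa I$. The minimizer of \eqref{eq:delay_cost} is $u_t=-(Mw)_t/\kappa$ for $t\ge0$, so $U=M/\sqrt\kappa$. Define
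\begin{align*}
\mathcal E(M,w)_t=\sum_{k=0}^{\ell-1}M_k(w_{t+k}-\hat w_{t+k|t})\quad(t\ge0),\qquad
\varrho(M)=\sup_{0\ne w\in\ell_2}\frac{\|\mathcal E(M,w)\|}{\|\Gamma_M\|\,\|w\|}.
\end{align*}
By Lemma \ref{lemma:operator} and \eqref{eq:nehari}, $\regret^\star=\|\Gamma_M\|^2/\kappa$ and $\regret(\Kce)=\varrho(M)^2\regret^\star$. It follows that $\gain(\Kce)\ge\varrho(M)\|\Gamma_M\|/\sqrt\kappa$. Substituting $u=-Lw$ in \eqref{eq:delay_cost} and using \eqref{eq:nehari} gives $\limsup_{\delta\to0}\gamma^\star\le\|\Gamma_M\|$. It therefore suffices to find $M$ with $\varrho(M)>b$ and then take $\delta$ small. We use Hilbert's inequality, by which the matrix $\mathsf H=[1/(j+k+1)]_{j,k\ge0}$ has norm $\pi$, and we write $H_j=1+\frac12+\dots+\frac1j$.

\emph{Part (i).} Let $e_0,\dots,e_{d-1}$ be the standard basis of $\mathbb R^d$, and let $Se_s=e_{s-1}$ with $Se_0=0$. For independent uniform signs $\epsilon_0,\dots,\epsilon_{d-1}$, put
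\begin{align*}
E=\operatorname{diag}(\epsilon_0,\dots,\epsilon_{d-1}),\qquad M_k=\frac{S^kE}{k+1},\qquad
w_s=\begin{cases}\epsilon_se_s,&0\le s<d,\\0,&s\ge d.\end{cases}
\end{align*}
Note that $M_k=0$ for $k\ge d$. The factorization $\Gamma_M=\operatorname{diag}_j(S^j)\,(\mathsf H\otimes I)\operatorname{diag}_k(S^kE)$ gives $\|\Gamma_M\|\le\pi$. For $0\le t<d$,
\begin{align*}
e_t^*\mathcal E(M,w)_t=\sum_{k=0}^{d-1-t}\frac{1-\epsilon_{t+k}\,e_{t+k}^*\hat w_{t+k|t}}{k+1}.
\end{align*}
The forecasts at time $t$ depend only on $\epsilon_0,\dots,\epsilon_{t-1}$, so this quantity has mean $H_{d-t}$. Since $\|w\|^2=d$, Jensen's inequality gives
\begin{align*}
\mathbb E\,\frac{\|\mathcal E(M,w)\|^2}{\|w\|^2}\ge\frac1d\sum_{j=1}^dH_j^2\ge\Big(\frac1d\sum_{j=1}^dH_j\Big)^2=\Big(\frac{d+1}dH_d-1\Big)^2 .
\end{align*}
As $H_d>\ln d$, some choice of the signs has $\varrho(M)>(\ln d-1)/\pi$.

\emph{Part (ii).} We average over modulations, as in Rudin's proof that $H^1$ is not complemented in $L^1$ \cite{rudin}. Let $\varrho$ be the supremum of $\varrho(M)$ over real scalar $M$ of length $\ell$. We may assume that it is finite. For a linear forecaster, $\mathcal E$ is bilinear and extends to complex $M$ and $w$. The real and imaginary parts of $M$ have Hankel norm at most $\|\Gamma_M\|$. Splitting $M$ and then $w$ into these parts costs a factor $\sqrt2$ each, so
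\begin{align*}
\|\mathcal E(M,w)\|\le2\varrho\,\|\Gamma_M\|\,\|w\|\qquad\text{for complex $M$ and $w$.}
\end{align*}
Take $M_k=1/(k+1)$ for $0\le k<\ell$. Then $\|M\|=H_\ell$, and $\|\Gamma_M\|\le\pi$ by entrywise comparison with $\mathsf H$. The modulations $M_k^\theta=e^{-ik\theta}M_k$ and $w_s^\theta=e^{is\theta}w_s$ preserve the Hankel norm and the energy. Writing $\hat w_{t+k|t}=\sum_{s<t}\beta_{t,k,s}w_s$, we have
\begin{align*}
e^{-it\theta}\mathcal E(M^\theta,w^\theta)_t=(Mw)_t-\sum_{k=0}^{\ell-1}\sum_{s=0}^{t-1}M_k\beta_{t,k,s}w_s\,e^{i(s-t-k)\theta}.
\end{align*}
The double sum averages to zero over $\theta\in[0,2\pi)$, since $s-t-k<0$. By convexity, $\sum_{t\ge0}|(Mw)_t|^2\le(2\pi\varrho)^2\|w\|^2$ for all $w$. Shifting $w$ to the right gives $H_\ell=\|M\|\le2\pi\varrho$. Hence $\varrho>(\ln\ell)/(2\pi)$.\qed

\begin{remark}[Exact separation fails]\label{remark:exact}
No forecaster is regret-optimal for all costs, even on $\mathcal P_{1,2}$. Suppose that $\varrho(M)\le1$ for $M=(1,0)$ and for $M=(0,1)$. Fix $w_{<t}$ and $k\in\{0,1\}$, and let the only later nonzero sample be $w_{t+k}=\lambda$. Then $(\lambda-\hat w_{t+k|t})^2\le\lambda^2+\|w_{<t}\|^2$ for all real $\lambda$, which forces $\hat w_{t+k|t}=0$. For $M=(1,1)$ it follows that $\varrho(M)=\|M\|/\|\Gamma_M\|=4/(1+\sqrt5)>1$.
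\end{remark}

\section{Conclusions}\label{sec:conclusion}
For time-invariant plants, the separated architecture of LQG control is near-optimal for the regret and for the $\mathcal H_\infty$ norm once the zero forecast of the innovations is replaced by a universal nonlinear one. The loss in norm is at most $3$ with one input or one measurement. In general it is of order $\log(2\min\{m,q\})$, which cannot be improved, and it does not depend on the order of the plant. Two questions remain open. We do not know the best constant for $d=1$, although Remark \ref{remark:exact} shows that the factor $1$ is not attained for the regret. Also, our forecaster has growing memory and solves infinite-dimensional convex problems, and we make no claim about its computational cost. An efficient forecaster with the same guarantees would be of practical interest.

\appendices
\section{The operator form (Lemma \ref{lemma:operator})}\label{app:operator}
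\begin{proof}[Proof of Lemma \ref{lemma:operator}]
(a) Put $a_t=R_u^{1/2}(u_t+\Klqr x_t)$ and $\chi_t=Ax_t+B_uu_t$. Then
\begin{align}\label{eq:chi}
x_{t+1}=\chi_t+B_ww_t,\qquad \chi_t=A_Kx_t+B_uR_u^{-1/2}a_t .
\end{align}
Let $w\in\ell_2$. Since $A_K$ is stable and $Q,R\succ0$, the cost is finite if and only if $a\in\ell_2$. The Riccati equation \eqref{eq:riccati} gives $\|z_t\|^2=\|a_t\|^2+x_t^*Px_t-\chi_t^*P\chi_t$. For $a\in\ell_2$, summing over $t$ yields
\begin{align*}
\|z\|^2=\|a\|^2+2\sum_{t\ge0}\chi_t^*PB_ww_t+\sum_{t\ge0}w_t^*B_w^*PB_ww_t .
\end{align*}
By \eqref{eq:chi}, $\chi_t$ equals $\sum_{s\le t}A_K^{t-s}B_uR_u^{-1/2}a_s$ plus a function of $w$. Therefore $\|z\|^2$ equals $\sum_{t\ge0}\|a_t+(Uw)_t\|^2$ plus a function of $w$ alone. This function must be $\cost_0(w)$, and the minimizer is \eqref{eq:clairvoyant}. The first claim follows from $a+Uw=\tilde Uw-v$; both sides are infinite if $a\notin\ell_2$. The difference of two trajectories under the same disturbance is a trajectory with $w=0$, for which $\|z\|=\|a\|=\|v\|$. This is the second claim.

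(b) Under full information there is nothing to prove. Otherwise, drive the stable system for $(\tilde x,\xi)$ by two-sided unit white noise $w$. For any filter $X$ we then have $(XV^*)_k=\mathbb E[(Xw)_t\xi_{t+k}^*]$. Equation \eqref{eq:filter_riccati} can be written as $Y=A_pYA_p^*+(B_w-K_pD)(B_w-K_pD)^*$. Hence $\mathbb E\tilde x_t\tilde x_t^*=Y$, $\mathbb E\xi_t\xi_t^*=I$, and
\begin{align*}
\mathbb E\tilde x_{t+1}\xi_t^*=(AYC^*+B_wD^*-K_pR_y)R_y^{-1/2}=0 .
\end{align*}
It follows that $\tilde x_t$ and $\xi_t$ are uncorrelated with $\xi_s$ for $s<t$. Thus $VV^*=I$, and $\Psi_k=0$ for $k<0$. For $k\ge0$,
\begin{align*}
\Psi_k=R_u^{1/2}\Klqr Y(A_p^*)^kC^*R_y^{-1/2}+\sum_{j=0}^kU_jV_{j-k}^* .
\end{align*}
Substituting \eqref{eq:estimates} in \eqref{eq:ce} gives $v_t=\sum_{k\ge0}\Psi_k\hat\xi_{t+k|t}=\Psi[\xi]_t$.

(c) Under full information, the form $v=L\xi$ follows from the definition of $\mathcal K$. Under output feedback, \eqref{eq:kalman} reads
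\begin{align*}
\hat x_{t+1}=A\hat x_t+B_uu_t+K_pR_y^{1/2}\xi_t,\qquad y_t=C\hat x_t+R_y^{1/2}\xi_t .
\end{align*}
This system has the same $(A,B_u,C)$ as the plant, so $K$ stabilizes it internally. Hence $\hat x$, $u$ and $v$ are strictly causal filters of $\xi$. By (a), the regret on $w$ is the energy of $(\tilde U-LV)w$ over $t\ge0$. Shifting finitely supported inputs to the right shows that its supremum over $\|w\|=1$ is $\|\tilde U-LV\|^2$.
\end{proof}

\section{The potential (Lemma \ref{lemma:pointwise})}\label{app:pointwise}
\begin{proof}[Proof of Lemma \ref{lemma:pointwise}]
We use the representation
\begin{align}\label{eq:integral}
\nu^\alpha=\frac{\sin\pi\alpha}{\pi}\int_0^\infty\big(I-x(\nu+xI)^{-1}\big)x^{\alpha-1}\,dx,\qquad \nu\succeq0,
\end{align}
which shows that $\nu\mapsto\nu^\alpha$ is operator monotone and operator concave. The function $g(a,\cdot)$ is therefore nondecreasing. It is also concave, because $g(a,\nu)=\tau\,a^*(\nu/\tau)^\alpha a$ with $\tau=\tr\nu$ is the perspective of a concave function. The function $\sqrt{g(\cdot,\nu)}$ is a seminorm, so $G$ and $h$ are convex in $a$. Note also that $g(a,s\,aa^*)=s\|a\|^4$ for $s\ge0$.

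(a) Monotonicity gives $G(a,\nu+aa^*)\ge\|a\|^2-\tr\nu$, and \eqref{eq:Gbound} gives $G(a,\nu')\le\|a\|^2-(\sqrt{\tr\nu'}-\|a\|)^2$. So the maximization can be restricted to $\sqrt{\tr\nu'}\le\|a\|+\sqrt{\tr\nu}$. This proves attainment and both bounds. Write $\nu'=\nu+X$. Locally in $(a,\nu)$, the variable $X\succeq0$ can be confined to a fixed compact set. The continuity of $h$ and the existence of a Borel selection now follow from the maximum theorem and its measurable version.

(b) By Danskin's theorem \cite[Prop.~B.25]{bertsekas}, the directional derivative of the maximum of a continuous, compactly parametrized family of convex functions is the largest directional derivative among the members that attain the maximum. It thus suffices to show that all maximizers give the same derivatives of $G$ at $a$. If $a=0$, the only maximizer is $\nu$.

Let $a\ne0$. Every maximizer has $g(a,\nu^+)>0$. Otherwise, adding $s\,aa^*$ to $\nu^+$ would increase $G$ by at least $(2\sqrt s-s)\|a\|^2$, which is positive for small $s>0$. Hence $G(\cdot,\nu^+)$ is differentiable at $a$, with gradient
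\begin{align}\label{eq:gradient}
\frac{2(\tr\nu^+)^{1-\alpha}(\nu^+)^\alpha a}{\sqrt{g(a,\nu^+)}} .
\end{align}
Let $\nu'$ and $\nu''$ be maximizers, with midpoint $\bar\nu$. Since $g$ is concave and the square root is strictly concave and increasing, $g$ takes the same value at these three matrices. So do the trace and, consequently, $a^*(\cdot)^\alpha a$. For $x>0$ and $X\succeq0$,
\begin{align}\label{eq:variational}
a^*(X+xI)^{-1}a=\max_b\big(2\operatorname{Re}b^*a-b^*(X+xI)b\big),
\end{align}
with unique maximizer $b=(X+xI)^{-1}a$. The left side is thus convex in $X$. Its midpoint convexity gap between $\nu'$ and $\nu''$ is nonnegative and continuous in $x$, and by \eqref{eq:integral} the gap has zero integral against $x^\alpha dx$. It therefore vanishes for every $x>0$. It follows that the maximizer in \eqref{eq:variational} for $\bar\nu$ is also the maximizer for $\nu'$ and for $\nu''$. That is, $(\nu'+xI)^{-1}a=(\nu''+xI)^{-1}a$ for all $x>0$. By \eqref{eq:integral}, $(\nu')^\alpha a=(\nu'')^\alpha a$, so the gradients \eqref{eq:gradient} agree.

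(c) We may assume that $a\ne0$. Put $\tau=\tr\nu^+>0$, $g=g(a,\nu^+)>0$ and $\rho=\nu^+/\tau$. For $0<\lambda\le1$, let $E_\lambda$ be the spectral projection of $\rho$ for the interval $[0,\lambda]$. We claim that
\begin{align}\label{eq:spectral}
\|E_\lambda a\|^2\le\frac{\tau\lambda^{1-\alpha}}{4\alpha(1-\alpha)} .
\end{align}
Suppose that $E_\lambda a\ne0$, and put $b=E_\lambda a/\|E_\lambda a\|$ and $\nu(s)=\nu^++s\,bb^*$ for $s\ge0$. For $x>0$, the number $r=b^*(\nu^++xI)^{-1}b$ is at least $1/(\lambda\tau+x)$. By the matrix inversion lemma,
\begin{align*}
b^*\big[(\nu^++xI)^{-1}-(\nu(s)+xI)^{-1}\big]b=\frac{sr^2}{1+sr}\ge\frac1{\lambda\tau+x}-\frac1{\lambda\tau+s+x},
\end{align*}
since the middle expression increases with $r$. Both $\nu^+$ and $\nu(s)$ commute with $E_\lambda$, and they agree on its kernel. Together with \eqref{eq:integral}, this gives
\begin{align*}
a^*\big[\nu(s)^\alpha-(\nu^+)^\alpha\big]a=\|E_\lambda a\|^2\,b^*\big[\nu(s)^\alpha-(\nu^+)^\alpha\big]b\ge\|E_\lambda a\|^2\big[(\lambda\tau+s)^\alpha-(\lambda\tau)^\alpha\big].
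\end{align*}
Since $\tr\nu(s)=\tau+s$, we obtain, as $s\downarrow0$,
\begin{align*}
g(a,\nu(s))\ge g+s\Big[\frac{(1-\alpha)g}{\tau}+\alpha\lambda^{\alpha-1}\|E_\lambda a\|^2\Big]+o(s).
\end{align*}
The matrix $\nu(s)$ is feasible, so $G(a,\nu(s))\le G(a,\nu^+)$. This forces the bracket to be at most $\sqrt g$. Hence
\begin{align*}
\alpha\lambda^{\alpha-1}\|E_\lambda a\|^2\le\sqrt g-\frac{(1-\alpha)g}\tau\le\frac{\tau}{4(1-\alpha)},
\end{align*}
which is \eqref{eq:spectral}.

Letting $\lambda\to0$ in \eqref{eq:spectral} shows that $a$ lies in the range of $\rho$, and we take negative powers of $\rho$ on this range. For $0<x\le1$ we have $x^{2\alpha-1}=1+(1-2\alpha)\int_x^1\lambda^{2\alpha-2}d\lambda$. Therefore, by \eqref{eq:spectral} and $E_1=I$,
\begin{align*}
a^*\rho^{2\alpha-1}a=\|a\|^2+(1-2\alpha)\int_0^1\|E_\lambda a\|^2\lambda^{2\alpha-2}\,d\lambda
\le\frac{\tau}{4\alpha(1-\alpha)}\Big(1+\frac{1-2\alpha}\alpha\Big)=\frac{\tau}{4\alpha^2}.
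\end{align*}
By the Cauchy--Schwarz inequality, $aa^*\preceq(a^*\rho^{2\alpha-1}a)\,\rho^{1-2\alpha}\preceq\frac{\tau}{4\alpha^2}\rho^{1-2\alpha}=\mu(\nu^+)$.
\end{proof}

\end{document}
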